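\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\thr}{thr}
\DeclareMathOperator{\sym}{sym}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}

\title{On the Full Power of Sharpness in Submodular Maximization:\\ One Algorithm Adapts Optimally to Every Landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
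Sharpness was proposed by Torrico, Singh and Pokutta as a reason why monotone submodular functions are often easier to maximize under a cardinality constraint than the factor $1-1/e$ suggests. It is one of many possible conditions on how a function behaves around its optimum. Each such condition seems to need its own algorithm and its own lower bound.

We show that one algorithm suffices. The \emph{landscape} of an instance records the size, value, distance to the optimum and slope toward the optimum of every feasible set. For each $\eps>0$ we give a polynomial-time algorithm that, on every instance, comes within $\eps$ of the best ratio that any algorithm with subexponentially many queries can guarantee on instances that share its landscape up to error $\eps$. The algorithm is told nothing about the landscape. The proof turns any instance on which it does badly into a lower bound against all algorithms. As a consequence, the algorithm is optimal for $(c,\theta)$-monotonic sharp functions, and for functions with a $(c,\theta)$-H\"olderian error bound, for all $c>1$ and $0<\theta<1$. Under a linear error bound with constant $1-\tau$, we show that the optimal loss is $\Theta(\tau^2)$, while greedy loses $\Theta(\tau)$.
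\end{abstract}

\section{Introduction}
Choosing $k$ items to maximize a monotone submodular function is a basic step in influence maximization \citep{kkt}, sensor placement \citep{ksg} and data summarization. Its worst case has long been understood. The greedy algorithm obtains a $1-1/e$ fraction of the optimum \citep{nwf}, and polynomially many queries cannot guarantee more \citep{nw}. On real data greedy is usually much closer to the optimum, and a line of work has looked for properties of an instance that account for this. The first was curvature \citep{cc}. Later, \citet{tsp} brought in \emph{sharpness} from continuous optimization, with the aim of describing instances whose optimum stands out. They defined several versions and proved a guarantee for greedy under each.

Such results give sufficient conditions for one algorithm to do well. The question behind them is broader: \emph{given how a function behaves around its optimum, how well can it be maximized, and by which algorithm?} For curvature the answer took thirty years and a new algorithm \citep{svw}. For sharpness there is a further difficulty. The conditions refer to the unknown optimum, so a user cannot tell which of them hold, or with what parameters. One would like an algorithm that extracts the full benefit of whatever condition happens to be true.

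In this work we construct such an algorithm. We show: (1) that it is optimal instance by instance, in a sense that covers every condition relating value, distance and slope, up to an arbitrarily small error; (2) that it attains the exact approximation threshold for monotonic sharpness and for H\"olderian error bounds, throughout the interior of the parameter range; and (3) that greedy can be far from optimal when the optimum truly stands out.

\subsection{Problem Formulation}
Let $V$ be a ground set of $n$ elements and let $f:2^V\to\RR_+$ be monotone and submodular. That is, the marginal values $f_S(e):=f(S+e)-f(S)$ are non-negative and non-increasing in $S$. We allow $f(\emptyset)>0$. A set is \emph{feasible} if it has at most $k$ elements, and we want to approximate
\begin{equation}
\OPT:=\max\{f(S):|S|\le k\}.\tag{P}
\end{equation}
An \emph{instance} is a triple $I=(f,k,S^*)$, where the \emph{reference solution} $S^*$ has exactly $k$ elements and $f(S^*)>0$. It will always be optimal or nearly optimal. An algorithm receives $V$, $k$ and a value oracle for $f$, but not $S^*$.

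To each feasible set $S$ we attach its size, distance, value, joint value and slope:
\[
s=\frac{|S|}{k},\qquad d=\frac{|S^*\setminus S|}{k},\qquad v=\frac{f(S)}{f(S^*)},\qquad w=\frac{f(S\cup S^*)}{f(S^*)},\qquad D=\frac{\sum_{e\in S^*\setminus S}f_S(e)}{f(S^*)}.
\]
The set of all these vectors $(s,d,v,w,D)$ is the \emph{landscape} of $I$. Sharpness conditions are restrictions on the landscape. For $c\ge1$ and $\theta\in(0,1]$, put $\psi(d):=(d/c)^{1/\theta}$. Our two main examples are the following.
\begin{itemize}
\item The class $\cM(c,\theta)$ of \emph{monotonic sharp} instances of \citet{tsp}: $S^*$ is optimal and every feasible set has $D\ge\psi(d)$. They prove that greedy has ratio at least $1-(1-\theta/c)^{1/\theta}$ on this class.
\item The class $\cE(c,\theta)$ of instances with a \emph{H\"olderian error bound}: every feasible set has $1-v\ge\psi(d)$. This is the literal translation of sharpness from continuous optimization. Since $D\ge w-v\ge1-v$, we have $\cE(c,\theta)\subseteq\cM(c,\theta)$.
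\end{itemize}
Other examples are dynamic versions in which $c$ and $\theta$ depend on $s$, \L{}ojasiewicz inequalities such as $D\ge d\,(1-v)^{1-\theta}/c$, and stability conditions such as ``$v\ge0.9$ implies $d\le0.2$''.

Our benchmark for a class $\cC$ of instances is its \emph{threshold} $\thr(\cC)$. This is the supremum of all $\alpha$ such that some randomized algorithm, with $2^{o(n)}$ queries and unlimited computation, returns a feasible set of expected value at least $\alpha\cdot\OPT$ on every instance in $\cC$. That algorithm may be designed specially for $\cC$.

\subsection{Our Contributions and Results}

\subsubsection{Arbitrary Landscapes}
We compare an instance with all instances whose landscape is, up to a small error, at least as favorable.

\begin{definition}[Replica]\label{def:replica}
An instance $I'$ is an \emph{$\eps$-replica} of $I$ if, for every vector $(s',d',v',w',D')$ in the landscape of $I'$, the landscape of $I$ has a vector $(s,d,v,w,D)$ with
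\[
|s'-s|,\ |d'-d|,\ |v'-v|,\ |w'-w|\le\eps\qquad\text{and}\qquad D'\ge(1-\eps)D-\eps.
\]
We write $\cR_\eps(I)$ for the class of all $\eps$-replicas of $I$.
\end{definition}

If $I$ satisfies any of the conditions above, or any combination of them, then so do its replicas, up to an error that vanishes with $\eps$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is a randomized polynomial-time algorithm $\cA_\eps$ with the following property. For every instance $I=(f,k,S^*)$ with $S^*$ optimal, it returns a feasible set $S$ with
\[
\EE[f(S)]\ge\big(\thr(\cR_\eps(I))-\eps\big)\cdot\OPT.
\]
\end{theorem}

Thus, suppose that someone proposes a new condition on $s,d,v,w$, possibly with lower bounds on $D$, together with an algorithm that exploits it. If the guarantee tolerates small errors in the condition, then $\cA_\eps$ already achieves it, up to a loss that vanishes with $\eps$. This is so even if the proposed algorithm knows the parameters and uses subexponentially many queries. The condition need not be convex or efficiently checkable, and it need not be preserved by sums or restrictions of functions.

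\subsubsection{Monotonic Sharpness and Error Bounds}
For our two main classes the error in the condition can be removed.

\begin{theorem}\label{thm:exact}
Let $c>1$ and $0<\theta<1$, and let $\cC$ be $\cM(c,\theta)$ or $\cE(c,\theta)$. As $\eps\to0$, the worst-case ratio of $\cA_\eps$ on $\cC$ converges to $\thr(\cC)$.
\end{theorem}

The proof also expresses $\thr(\cC)$ as the value of a variational problem that does not mention algorithms; see \eqref{eq:variational}.

The two conditions look alike, and for concave functions and $\theta=1$ their analogues are equivalent. For submodular functions they behave differently, and greedy does not notice the difference.

\begin{theorem}\label{thm:linear}
Let $c=1/(1-\tau)$. As $\tau\to0$:
\begin{enumerate}
\item $\thr(\cM(c,1))=1-\Theta(\tau)$;
\item the worst-case ratio of greedy on $\cE(c,1)$ is $1-\Theta(\tau)$;
\item $\thr(\cE(c,1))=1-\Theta(\tau^2)$, and $\cA_\eps$ has ratio $1-O(\tau^2)$ on $\cE(c,1)$ whenever $\eps\le\tau^4$.
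\end{enumerate}
\end{theorem}

Resetting $f(\emptyset)$ to $0$ preserves monotonicity, submodularity and membership in both classes. So Theorems \ref{thm:exact} and \ref{thm:linear} also hold for normalized functions.

\paragraph{Techniques.}
The algorithm builds a polynomial list of fractional guesses $p$ for the vector $\one_{S^*}$. For each guess it groups the elements by the size of $p_e$ and tries all ways of rescaling the groups. One guess in the list is \emph{calibrated}: at the rescaled points, the gradient of the objective cannot tell $p$ from $\one_{S^*}$ inside any group. We show that this first-order agreement is enough to hide the optimum from all algorithms. It yields replicas on which nothing beats the best rescaling of $p$, and our algorithm has already tried that rescaling.

\paragraph{Limitations.}
The exponent in the running time is a very large function of $\eps$, so $\cA_\eps$ is not a practical method. We do not have closed forms for the thresholds in Theorem \ref{thm:exact}. For $c=1$ or $\theta=1$, Theorem \ref{thm:main} applies, but we do not remove the error in the condition. Finally, the \emph{submodular sharpness} of \citet{tsp} bounds the largest marginal value in $S^*\setminus S$, which the landscape does not record. Its averaged version is the \L{}ojasiewicz inequality above, and that is covered.

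\subsection{Related Work}
For total curvature $\kappa$, greedy has ratio $(1-e^{-\kappa})/\kappa$ \citep{cc}, and the optimal ratio is $1-\kappa/e$ \citep{svw}. \citet{crv} show that greedy recovers the optimum of sufficiently perturbation-stable instances. \citet{bqs} compute upper bounds on $\OPT$ that certify the quality of a solution on a given input. \citet{fss} improve on $1-1/e$ when $k/n$ is a constant.

\paragraph{From bad instances to lower bounds.}
Theorem \ref{thm:main} is modeled on the theorem of \citet{rag}, which turns integrality gaps for constraint satisfaction into Unique Games hardness. The closest results for submodular maximization are the following. \citet{von} turns any instance with a group of symmetries into a query lower bound. Our Lemma \ref{lem:hard} adapts his smoothing argument, which needs only the agreement of certain gradients and not the group. What we add is a converse, in which the hard structure is extracted from an arbitrary instance. \citet{rz} turn any instance that is bad for greedy into one that is bad for all algorithms at several budgets at once. Their construction does not aim to preserve behavior around the optimum, and by Theorem \ref{thm:linear} no conversion based on greedy could preserve it. A recent preprint \citep{dr} identifies the optimal ratio for non-monotone objectives, in the worst case over all such objectives.

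\paragraph{Calibration.}
Approximating an unknown set by a simple vector that a family of tests cannot distinguish from it is the idea behind weak regularity \citep{fk,ttv} and multicalibration \citep{hkrr}. Lemma \ref{lem:calibrated} is the standard multiplicative-weights argument of this kind. We cannot see which test a guess fails, so we try them all.

\section{Analysis of Hard Instances}\label{sec:hard}
We first describe the continuous objects that link the algorithm to the lower bound. Picture a large ground set divided into blocks. Block $i$ contains $\kappa_ik$ elements of $S^*$, which make up a fraction $q_i$ of the block. Its other elements are decoys. A set that contains $x_i\kappa_ik$ of the former and $y_i\kappa_ik$ of the latter is described by the point $(x,y)$.

Formally, fix finitely many blocks with rational \emph{weights} $\kappa_i>0$ that sum to $1$ and rational \emph{densities} $q_i\in[0,1]$. Let
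\[
\Omega:=\{(x,y):\ 0\le x_i\le1,\ y_i\ge0,\ q_iy_i\le1-q_i\ \text{ for all } i\}.
\]
If $q_i=1$, then $y_i=0$ and we omit this variable. We also use the coordinates
\[
\sigma_i:=x_i+y_i,\qquad u_i:=x_i-q_i\sigma_i .
\]
They satisfy $|u_i|\le1-q_i$, and $\partial_{u_i}=\partial_{x_i}-\partial_{y_i}$ when $\sigma$ is held fixed. A point has size $s=\sum_i\kappa_i\sigma_i$ and distance $d=\sum_i\kappa_i(1-x_i)$. It is \emph{feasible} if $s\le1$, and \emph{diagonal} if $u=0$. Diagonal points describe sets that are chosen without knowing $S^*$. For every point of $\Omega$, the diagonal point with the same $\sigma$ also lies in $\Omega$.

\begin{definition}[Template]
A \emph{template} is a differentiable function $\Phi:\Omega\to\RR_+$ whose gradient is locally Lipschitz, non-negative and non-increasing in $(x,y)$, and which satisfies
\begin{equation}\label{eq:balance}
\partial_{x_i}\Phi=\partial_{y_i}\Phi\quad\text{at every diagonal point, for all $i$ with $q_i<1$.}
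\end{equation}
It is \emph{normalized} if $\Phi(\one,0)=1$. We write $\sym(\Phi)$ for its maximum over feasible diagonal points.
\end{definition}

The landscape of a normalized template consists of the vectors $(s,d,v,w,D)$ of its feasible points, where
\[
v=\Phi(x,y),\qquad w=\Phi(\one,y),\qquad D=D_\Phi(x,y):=\sum_i(1-x_i)\,\partial_{x_i}\Phi(x,y).
\]
So Definition \ref{def:replica} also says when a template is a replica of an instance. We start with some basic facts.

\begin{lemma}\label{lem:facts}
Let $\Phi$ be a template, and let $G(\sigma)$ be its value at the diagonal point with coordinates $\sigma$.
\begin{enumerate}
\item The function $s$, non-negative constants, and non-negative combinations of templates on the same blocks are templates. So is $\chi\circ\Phi$, if $\chi:\RR_+\to\RR_+$ is concave and non-decreasing with Lipschitz derivative.
\item We have $\Phi(x,y)\le t\,\Phi(x/t,y/t)$ for $t\ge1$, and $\Phi(\one,0)-\Phi(x,y)\le D_\Phi(x,y)$.
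\item At a diagonal point, $\partial_iG=\partial_{x_i}\Phi$. If $q_i<1$, this also equals $\partial_{y_i}\Phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts 1 and 3 follow from the chain rule and \eqref{eq:balance}. For part 2, note that $\Phi$ is concave along non-negative directions, because its gradient is non-increasing. Apply this to the ray from the origin, where $\Phi\ge0$, and to the segment from $(x,y)$ to $(\one,y)$, using $\Phi(\one,y)\ge\Phi(\one,0)$.
\end{proof}

Every template gives a lower bound, with almost no change to its landscape.

\begin{lemma}\label{lem:hard}
For every normalized template $\Phi$ and every $\xi>0$, there is a class $\mathcal H$ of instances with
\[
\thr(\mathcal H)\le\sym(\Phi)+\xi
\]
and the following property. For each feasible set of each instance in $\mathcal H$, the template has a feasible point with the same $s$ and $d$, with $w$ within $\xi$, and with $v$ and $D$ within $\xi d$.
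\end{lemma}
\begin{proof}
\emph{Step 1: flattening near the diagonal.} Let $C:=1+\max\{\Phi:s\le2\}$. Take a large integer $M$ and work on the compact convex set $\Omega\cap\{s\le M\}$. In this step, constants may depend on $\Phi$ and $M$. By Lemma \ref{lem:facts}, the function $E:=\Phi-G(\sigma)$ and its gradient vanish on the diagonal. Hence $\|\nabla E\|=O(\|u\|)$ and $|E|=O(\|u\|^2)$, in the Euclidean norm.

Given $\zeta>0$, choose a smooth $\phi:\RR_+\to[0,1]$ that is $0$ near $0$, is $1$ on $[\zeta,\infty)$, and satisfies $t|\phi'(t)|+t^2|\phi''(t)|\le\zeta$. A fixed smooth step applied to $\ln(t/\zeta)/R$, for large $R$, has these properties. The gradient of $\phi(\|u\|)$ is then $O(\zeta/\|u\|)$, and its Hessian is $O(\zeta/\|u\|^2)$.

Consider $G+\phi(\|u\|)E=(1-\phi)G+\phi\Phi$. Its values and its gradient are within $O(\zeta)$ of those of $\Phi$. Its gradient is Lipschitz, and almost everywhere its Hessian in $(x,y)$ equals
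\[
(1-\phi)\nabla^2G+\phi\nabla^2\Phi+O(\zeta).
\]
The first two terms have non-positive entries. So, for a large enough constant $K$, the function
\[
\tilde\Phi:=G+\phi(\|u\|)E+K\zeta(1-e^{-s})+Cs/M
\]
has a non-negative and non-increasing gradient. It is non-negative, and it is at least $C$ when $s=M$. For some $r>0$ it equals a function $\tilde G(\sigma)$ whenever $\max_i|u_i|\le r$. By taking first $M$ large and then $\zeta$ small, we make $\tilde\Phi$ and $\nabla\tilde\Phi$ as close as we wish to $\Phi$ and $\nabla\Phi$ on $\{s\le2\}$.

\emph{Step 2: the instances.} Put $q_i':=q_i$ if $q_i>0$. Otherwise let $q_i'\in(0,1)$ be rational with $q_i'M/\kappa_i\le r/2$. For each large $k$ that makes these numbers integers, let block $i$ have $\kappa_ik/q_i'$ elements, and let $S^*$ contain any $\kappa_ik$ of them. Then $n=\Theta(k)$. Each set $S$ determines a point $(x,y)\in\Omega$. Define
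\[
f(S):=\min\{C,\tilde\Phi(x,y)\}\ \text{ if }|S|\le Mk,\qquad f(S):=C\ \text{ otherwise}.
\]
Marginal values are non-negative and non-increasing on sets of size less than $Mk$, and they vanish on all other sets. So $f$ is monotone and submodular. Let $\mathcal H$ consist of all these instances $(f,k,S^*)$.

The truncation at $C$ does not affect sets of size at most $2k$. If $S$ is feasible and $e\in S^*\setminus S$ is in block $i$, then $\kappa_ik\,f_S(e)=\partial_{x_i}\tilde\Phi+O(1/k)$. A feasible point has $\sum_i\kappa_iy_i\le d$, so its $\ell_1$-distance from $(\one,0)$ is at most $2d/\min_i\kappa_i$. The claims on $w$, $v$ and $D$ now follow from the closeness of $\tilde\Phi/\tilde\Phi(\one,0)$ to $\Phi$, in value and in gradient.

\emph{Step 3: the lower bound.} Choose $S^*$ uniformly at random within each block. Define $\bar f$ like $f$, with $\tilde G(\sigma)$ in place of $\tilde\Phi$. It does not depend on $S^*$. For a fixed set $S$, Hoeffding's inequality for sampling without replacement gives
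\[
\Pr\big[\,|x_i-q_i'\sigma_i|>r/2\,\big]\le2e^{-r^2\kappa_ik/2}.
\]
If $|S|\le Mk$, then also $|q_i'-q_i|\sigma_i\le r/2$. Hence every fixed $S$ has $f(S)=\bar f(S)$ with probability $1-e^{-\Omega(n)}$.

Fix the random bits of an algorithm with $2^{o(n)}$ queries, and run it on $\bar f$. By a union bound over its queries and its output, with probability $1-o(1)$ it behaves identically on $f$ and returns a feasible $S$ with $f(S)=\bar f(S)$. This value exceeds $\sym(\Phi)$ by an arbitrarily small amount at most. Meanwhile $\OPT\ge\tilde\Phi(\one,0)$, which is arbitrarily close to $1$. As $f\le C$, averaging over the random bits and over $S^*$ proves the bound on $\thr(\mathcal H)$.
\end{proof}

\section{Analysis of the Algorithm}\label{sec:algorithm}
Let $\gamma\le1/10$ be a rational number that is a small enough constant multiple of $\eps$. In this section $O(\cdot)$ hides absolute constants only. Put $\delta:=\gamma^2$. Let $m$ be the least integer with $\beta:=(1-\delta)^m\le\delta^3$, and put
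\[
q_0:=0,\qquad q_i:=(1-\delta)^i\quad(1\le i\le m).
\]
The last parameter $\eta\le\delta$ is a sufficiently small function of $\gamma$, chosen so that $N:=2/(\beta\eta)$ is an integer. Let $\Gamma$ be the grid $\{0,\eta,\dots,N\eta\}^{m+1}$.

\paragraph{The objective.}
Run the greedy algorithm. Let $A$ be the set of its first $\lfloor\gamma k\rfloor$ elements, and let $U$ be twice its final value, so that $\OPT\le U\le2\OPT$. For $z\in[0,1]^V$ let $F(z):=\EE f(A\cup R)$, where $R$ contains each element $e$ independently with probability $z_e$. By submodularity, $\nabla F$ is non-increasing. We use randomized pipage rounding \citep{ccpv}. Given $z\in[0,1]^V$ with $\|z\|_1\le k$, it returns in polynomial time a feasible set of expected value at least $\EE f(R)$. We have
\begin{equation}\label{eq:F}
0\le\partial_eF\le\frac{\OPT}{\gamma k},\qquad F(z)\le\max\Big\{1,\ \gamma+\frac{\|z\|_1}{k}\Big\}\cdot\OPT.
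\end{equation}
The first bound holds because the greedy gains are non-increasing and sum to at most $\OPT$. The second follows from pipage rounding and the concavity of $z\mapsto\EE f(R)$ along rays, applied to the coordinatewise maximum $z\vee\one_A$.

\paragraph{Guesses and tests.}
A \emph{guess} is a vector $p\in(0,1]^V$. It splits $V$ into the buckets
\[
V_0:=\{e:p_e\le\beta\},\qquad V_i:=\{e:q_i<p_e\le q_i/(1-\delta)\}\quad(1\le i\le m).
\]
Let $p^i$ agree with $p$ on $V_i$ and vanish elsewhere, and put $z_p(\sigma):=\min\{\one,\sum_i\sigma_ip^i\}$. For each $\sigma\in\Gamma$ we compute by sampling a vector in $[0,1]^V$ that is within $\eta$ of $(\gamma k/U)\nabla F(z_p(\sigma))$ in every coordinate. The \emph{tests} of $p$ are the restrictions of these vectors to single buckets, the vectors $\one_{V_i}$, and the negatives of all of these.

\begin{algorithm}[h]
\caption{The algorithm $\cA_\eps$}
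\begin{algorithmic}[1]
\State If $k<\gamma^{-6}$, return an optimal set, found by exhaustive search.
\State Build a tree of guesses of depth $1+\lceil4\eta^{-2}\ln(n/k)\rceil$. The root is $(k/n)\one$. A node $p$ has one child for each of its tests $t$, with coordinates $\min\{1,\ p_e(1+\eta t_e/2)\}$.
\State For every node $p$ and every $\sigma\in\Gamma$ with $\|z_p(\sigma)\|_1\le(1-\gamma)k$, estimate $F(z_p(\sigma))$ to within $\gamma U$.
\State Take the point $z$ with the largest estimate, and return the pipage rounding of $z\vee\one_A$.
\end{algorithmic}
\end{algorithm}

The number of tests of a node depends only on $\gamma$, so the tree has polynomial size. With polynomially many samples, all estimates are accurate with probability at least $1-\gamma$. From now on we assume that they are accurate, that $k\ge\gamma^{-6}$, and that $f(S^*)=\OPT=1$. We write $S_i^*:=S^*\cap V_i$.

\begin{lemma}\label{lem:calibrated}
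Some node $p$ satisfies, for all buckets $i$ and all $\sigma\in\Gamma$,
\begin{equation}\label{eq:calibrated}
\big||S_i^*|-\|p^i\|_1\big|\le\eta k\qquad\text{and}\qquad\big|\big\langle\nabla F(z_p(\sigma)),\ \one_{S_i^*}-p^i\big\rangle\big|\le8\eta/\gamma.
\end{equation}
\end{lemma}
\begin{proof}
Consider the non-negative potential $\sum_{e\in S^*}(p_e-1-\ln p_e)+\sum_{e\notin S^*}p_e$. At the root it equals $k\ln(n/k)$. Suppose that a test $t$ of $p$ has $\langle t,\one_{S^*}-p\rangle>\eta k$, and move to the corresponding child. Capping a coordinate at $1$ can only lower the potential, and $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$. So the potential changes by at most
\[
-\frac\eta2\langle t,\one_{S^*}-p\rangle+\frac{\eta^2k}{4}<-\frac{\eta^2k}{4}.
\]
This cannot continue down to a leaf. Hence some internal node has $|\langle t,\one_{S^*}-p\rangle|\le\eta k$ for all its tests. The tests $\pm\one_{V_i}$ give the first inequality, and with it $\|\one_{S_i^*}-p^i\|_1\le3k$. The other tests then bound the second quantity by $(U/(\gamma k))(\eta k+3\eta k)\le8\eta/\gamma$.
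\end{proof}

The next statement is the core of the proof.

\begin{proposition}\label{prop:extract}
There is a normalized template $\Phi$ that is an $O(\gamma)$-replica of $I$, such that some point $z$ examined in line 3 has $F(z)\ge\sym(\Phi)-O(\gamma)$.
\end{proposition}
\begin{proof}
Fix a node $p$ as in Lemma \ref{lem:calibrated}. For small $\eta$ we have $\|p\|_1\le2k$.

\emph{Step 1: the blocks.} Let $J$ contain each $i\ge1$ with $S_i^*\ne\emptyset$, and let it contain $0$ if $|S_0^*|\ge\delta k$. Then $k_J:=\sum_{i\in J}|S_i^*|\ge(1-\delta)k$. The template has one block for each $i\in J$, with weight $\kappa_i:=|S_i^*|/k_J$ and density $q_i$. Sums over $i$ now range over $J$, and coordinates of $\sigma$ outside $J$ are zero.

We first work on $\Omega':=\Omega\cap\{s\le1/\delta\}$. There $\sigma_0\le\delta^{-2}$ and $\sigma_i\le1/q_i$ for $i\ge1$, so every $\sigma_i$ is at most $1/\beta$. Define the linear map
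\begin{equation}\label{eq:Z}
Z(x,y):=\sum_i\Big(x_i\one_{S_i^*}+y_i\,\frac{p^i-q_i\one_{S_i^*}}{1-q_i}\Big)=\sum_i\Big(\sigma_ip^i+\frac{u_i}{1-q_i}\,(\one_{S_i^*}-p^i)\Big).
\end{equation}
The first form has non-negative coefficients, since $p_e\ge q_i$ on $V_i$. The second form shows that diagonal points go to rescalings of $p$. On $\Omega'$ we have
\begin{equation}\label{eq:Zbounds}
0\le Z_e\le1+2\delta,\qquad x_i\le Z_e\le x_i+2\delta\ \text{ for }e\in S_i^*,\qquad\big|\|Z\|_1-k_Js\big|\le\delta k.
\end{equation}
For $i\ge1$, the first two bounds follow from $y_i/(1-q_i)\le1/q_i$ and $p_e/q_i\le1+2\delta$. For $i=0$ they follow from $y_0p_e\le\delta$. For the last bound, the second form in \eqref{eq:Z} and \eqref{eq:calibrated} show that the error is at most $(m+1)(1+1/\beta)\eta k$.

Put $\lambda:=1-3\gamma$ and $\hat z(x,y):=\lambda(Z(x,y)+\delta p)$. By \eqref{eq:Zbounds}, $\hat z\in[0,1]^V$ on $\Omega'$, and
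\begin{equation}\label{eq:mass}
\|\hat z\|_1\le(1-2\gamma)k\quad\text{at feasible points.}
\end{equation}

\emph{Step 2: smoothing.} Fix a smooth probability density on $\RR$ supported in $[0,\delta]$, and let $\varrho$ be the product of $|J|$ copies of it. On $\Omega'$ define
\[
\Phi_1(x,y):=\int F\Big(\lambda Z(x,y)+\lambda\sum_i\xi_ip^i\Big)\varrho(\xi)\,d\xi.
\]
This is a polynomial whose gradient on $\Omega'$ is non-negative and non-increasing. Its failure to satisfy \eqref{eq:balance} is measured by
\begin{equation}\label{eq:g}
g_i(\sigma):=\partial_{u_i}\Phi_1\big|_{u=0}=\frac{\lambda}{1-q_i}\int(a_i-b_i)(\lambda\omega)\,\varrho(\omega-\sigma)\,d\omega,
\end{equation}
where $a_i(\sigma):=\langle\nabla F(z_p(\sigma)),\one_{S_i^*}\rangle$ and $b_i(\sigma):=\langle\nabla F(z_p(\sigma)),p^i\rangle$. Only arguments $\lambda\omega$ in the cube $Q:=[0,2/\beta]^J$ contribute.

We claim that $a_i-b_i$ is small on average over $Q$. Both functions are non-increasing, and $0\le a_i\le1/\gamma$. On a grid cell with lowest corner $\sigma^-$ and highest corner $\sigma^+$, inequality \eqref{eq:calibrated} therefore gives
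\[
|a_i-b_i|\le a_i(\sigma^-)-a_i(\sigma^+)+8\eta/\gamma.
\]
The $N^{|J|}$ cells split into at most $|J|N^{|J|-1}$ chains in the direction $\one$, and the differences telescope along each chain. So the mean of $|a_i-b_i|$ over $Q$ is at most $(m+1)/(N\gamma)+8\eta/\gamma$.

In \eqref{eq:g}, derivatives with respect to $\sigma$ fall on $\varrho$, and $1-q_i\ge\delta$. Hence $E:=\sum_iu_ig_i(\sigma)$ and all its first and second derivatives in $(x,y)$ are at most $C_\gamma\eta$ in absolute value on $\Omega'$. Here $C_\gamma$ depends only on $\gamma$. We require $\eta$ to satisfy $C_\gamma\eta\le\delta e^{-(m+1)/\beta}$.

\emph{Step 3: the template.} Define
\[
\Phi_2:=\Phi_1-E+\delta\big(2-e^{-\sum_i\sigma_i}\big)+3\delta s.
\]
Subtracting $E$ makes \eqref{eq:balance} hold exactly, and the other new terms depend only on $\sigma$. By the choice of $\eta$, the difference $\Phi_2-\Phi_1$ has non-negative first derivatives and non-positive second derivatives. It lies between $3\delta s$ and $3\delta(s+1)$.

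In particular $\Phi_2\ge3$ when $s=1/\delta$, while $\Phi_2<5/2$ when $s\le2$, by \eqref{eq:F} and \eqref{eq:Zbounds}. Let $\chi$ be smooth, concave and non-decreasing, equal to the identity on $[0,5/2]$ and constant on $[3,\infty)$. Put $\Phi_3:=\chi\circ\Phi_2$ on $\Omega'$ and $\Phi_3:=\chi(3)$ on the rest of $\Omega$. The gradient vanishes where the two pieces meet, so $\Phi_3$ is a template.

Every point at which $F$ is evaluated in $\Phi_1$ lies below $\hat z$, at $\ell_1$-distance at most $2\delta k$ from it. By \eqref{eq:F} and the monotonicity of $\nabla F$, for $s\le2$ we get
\begin{equation}\label{eq:compare}
|\Phi_3-F(\hat z)|=O(\gamma),\qquad\partial_{x_i}\Phi_3\ge\lambda\langle\nabla F(\hat z),\one_{S_i^*}\rangle.
\end{equation}

\emph{Step 4: the landscape.} Fix a feasible point $(x,y)$ and write $\hat z=\hat z(x,y)$. Let $R$ be a random set with independent marginals $\hat z$, and put $S:=A\cup R$. We first compare expectations.

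By \eqref{eq:Zbounds}, the expectations of $|R|/k$ and $|S^*\setminus R|/k$ are within $O(\gamma)$ of $s$ and $d$. Adding $A$ changes these two quantities by at most $\gamma$. By \eqref{eq:compare}, $\EE f(S)=F(\hat z)$ is within $O(\gamma)$ of $\Phi_3(x,y)$.

For the joint value, compare $\hat z\vee\one_{S^*}$ with the smaller vector $\hat z(\one,y)$. They agree outside $S^*$, and the latter is at least $\lambda$ on $\bigcup_{i\in J}S_i^*$. Raising these coordinates from $0$ to $1$ gains at most $f(S^*)=1$. By concavity, raising them from $\lambda$ to $1$ gains at most $3\gamma$. The other elements of $S^*$, at most $\delta k$ of them, contribute at most $\gamma$ by \eqref{eq:F}. Hence
\[
|\EE f(S\cup S^*)-\Phi_3(\one,y)|=O(\gamma).
\]
Taking $y=0$ gives $\Phi_3(\one,0)\ge1-O(\gamma)$. Also $\Phi_3(\one,0)\le1+O(\gamma)$, by \eqref{eq:F}, \eqref{eq:mass} and \eqref{eq:compare}. We let $\Phi:=\Phi_3/\Phi_3(\one,0)$.

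The expected slope of $S$ is $\bar D:=\sum_{e\in S^*}(1-\hat z_e)\partial_eF(\hat z)$. For $e\in S_i^*$ with $i\in J$ we have $\hat z_e\ge\lambda x_i$, and so
\[
1-\hat z_e\le(1-x_i)+3\gamma\hat z_e/\lambda.
\]
Concavity along rays gives $\langle\nabla F(\hat z),\hat z\rangle\le F(\hat z)\le1$. The other elements of $S^*$ again contribute at most $\gamma$. So \eqref{eq:compare} yields $\bar D\le D_{\Phi_3}(x,y)/\lambda+O(\gamma)$.

It remains to find one outcome that is good in all respects. The four variables $|R|/k$, $|S^*\setminus R|/k$, $f(S)$ and $f(S\cup S^*)$ change by at most $1/(\gamma k)$ when one element is added to $R$. By the Efron--Stein inequality, each has variance at most $\|\hat z\|_1/(\gamma k)^2\le\gamma^4$. By Chebyshev's inequality, all four are within $\gamma$ of their means, except with probability $4\gamma^2$. By Markov's inequality, the slope is at most $(1+\gamma)\bar D$ with probability at least $\gamma/(1+\gamma)>4\gamma^2$. So some outcome $S$ has both properties, and it is feasible by \eqref{eq:mass}. This set is the one that Definition \ref{def:replica} requires, with error $O(\gamma)$.

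\emph{Step 5: the value.} Take a feasible diagonal point that attains $\sym(\Phi)$, with coordinates $\sigma$. Round $\lambda\sigma$ down to a point $\sigma'\in\Gamma$. Then $z_p(\sigma')\le\hat z$, so line 3 examines $z_p(\sigma')$, by \eqref{eq:mass}. Its $\ell_1$-distance from $\hat z$ is at most $2(\eta+\delta)k$. By \eqref{eq:F} and \eqref{eq:compare}, $F(z_p(\sigma'))\ge\sym(\Phi)-O(\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\sym_\eps(I)$ be the infimum of $1$ and of the numbers $\sym(\Phi)$, over all normalized templates $\Phi$ that are $(\eps/2)$-replicas of $I$. If $k<\gamma^{-6}$, the algorithm is exact. Otherwise, with probability at least $1-\gamma$, Proposition \ref{prop:extract} applies and the point chosen in line 4 has $F(z)\ge(\sym_\eps(I)-O(\gamma))\OPT$. Rounding loses nothing in expectation. So in both cases
\begin{equation}\label{eq:guarantee}
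\EE[f(S)]\ge(\sym_\eps(I)-\eps)\cdot\OPT.
\end{equation}
Now let $\Phi$ be an $(\eps/2)$-replica of $I$ and let $\xi\le\eps/2$. The class $\mathcal H$ of Lemma \ref{lem:hard} is then contained in $\cR_\eps(I)$. Letting $\xi\to0$ and taking the infimum over $\Phi$ gives $\thr(\cR_\eps(I))\le\sym_\eps(I)$.
\end{proof}

\section{Analysis for Specific Classes of Functions}

\subsection{Exact Optimality for $c>1$ and $\theta<1$}
Fix $c>1$, $0<\theta<1$ and one of the two classes $\cC$. Put $\mu:=c^{-1/\theta}<1$, so that $\psi(d)\le\mu d$. For a template $\Phi$, write
\[
X_\Phi:=D_\Phi\ \text{ if }\cC=\cM(c,\theta),\qquad X_\Phi:=1-\Phi\ \text{ if }\cC=\cE(c,\theta).
\]
Call a normalized template \emph{$\eps$-sharp} if $\Phi\le1+\eps$ and $X_\Phi\ge\psi(d)-\eps$ at all feasible points. Call it \emph{strictly sharp} if, for some $b>0$, we have $\Phi\le1-bd$ and $X_\Phi\ge\psi(d)+bd$ at all feasible points.

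The algorithm yields templates of the first kind, and Lemma \ref{lem:hard} turns templates of the second kind into members of $\cC$. To pass from one to the other, we need to reward $S^*$ without revealing it.

\begin{lemma}\label{lem:growth}
For any weights and densities, there is a normalized template $H$ with $H\le1-d/600$ at all feasible points.
\end{lemma}
\begin{proof}
Consider one block and drop its index. Suppose first that $\ell:=1-q$ is positive. Put $\omega:=(\sigma-1)/\ell$, $\nu:=u/\ell\in[-1,1]$ and $B(\omega):=\cosh^{-2}\omega$. Define
\[
P:=\ln\cosh\omega+\frac{B(\omega)(1-\nu^3)}{26},\qquad h:=3(1+\sigma)+\frac{q(\sigma-1)}{100}-\ell P.
\]
We have $\ell\partial_x=\partial_\omega+\ell\partial_\nu$ and $\ell\partial_y=\partial_\omega-q\partial_\nu$. Also $(\ln\cosh)''=B$, $|B'|\le2B$ and $|B''|\le4B$. Applying any two of these operators to $B(\omega)(1-\nu^3)$ gives at most $(8+12+6)B=26B$ in absolute value. So all second derivatives of $h$ in $(x,y)$ are non-positive.

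The first derivatives of $\ell P$ are less than $2$ in absolute value, and $\ell P<2$ at the origin. So $h$ is increasing and positive. It satisfies \eqref{eq:balance}, because $\partial_\nu P=0$ at $\nu=0$. Finally, $h(1,0)=6$.

Next, $P\ge(1-\nu)/100$. For $|\omega|\le1$ this follows from $B\ge0.4$ and $1-\nu^3\ge\frac34(1-\nu)$. For $|\omega|\ge1$ it follows from $\ln\cosh\omega\ge0.4$. Since $\ell(1-\nu)=(1-x)+q(\sigma-1)$, we obtain
\[
h\le3(1+\sigma)-(1-x)/100.
\]
If $q=1$, we define $h$ to be this right-hand side. Now take $H:=\frac16\sum_i\kappa_ih_i$.
\end{proof}

\begin{lemma}\label{lem:repair}
For every $\xi>0$ there is an $\eps>0$ such that, for every $\eps$-sharp template $\Phi$, some strictly sharp template $\Phi'$ has $\sym(\Phi')\le\sym(\Phi)+\xi$.
\end{lemma}
\begin{proof}
We choose a small rational $t>0$, then a much smaller $\rho>0$, and then a much smaller $\eps$. These choices, and the implied constants, depend only on $\xi$, $c$ and $\theta$. Inequalities between templates refer to feasible points.

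\emph{Step 1: making the error proportional to $d$.} Let $\chi$ be smooth, concave and non-decreasing, equal to the identity on $[0,1-\eps]$ and constant on $[1,\infty)$. Define the normalized templates
\[
\Phi_0:=(1-\rho)\Phi+\rho H,\qquad\Psi:=\chi\circ\Phi_0+1-\chi(1).
\]
Then $\Psi\le1$ and $\Psi\le\Phi_0+\eps\le\Phi+\rho+\eps$. Put $d_0:=1200\eps/\rho$. We claim that
\begin{equation}\label{eq:Psi}
X_\Psi\ge\max\{0,\ (1-\rho)\psi(d)-d_0\}.
\end{equation}
Non-negativity is clear. For the error bound, $1-\Psi\ge1-\Phi_0-\eps\ge(1-\rho)\psi(d)-2\eps$. For monotonic sharpness we may assume $d\ge d_0$, since otherwise $\psi(d)<d_0$. Then $\Phi_0\le1+\eps-\rho d/600\le1-\eps$, so $D_\Psi=D_{\Phi_0}\ge(1-\rho)\psi(d)-\eps$. This proves \eqref{eq:Psi}.

Since $\theta<1$, for small $\eps$ we have $\min\{\psi(d),d_0\}\le\psi(d)^\theta d_0^{1-\theta}\le\rho d$. Hence $X_\Psi\ge\psi(d)-2\rho d$.

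\emph{Step 2, for monotonic sharpness.} Put $a:=(1-\mu)/2$ and
\[
\Phi':=(1-t)\Psi+t\big((1-a)s+aH\big).
\]
Then $\Phi'\le1-tad/600$ and $\sym(\Phi')\le\sym(\Psi)+t$. The template $s$ has slope $d$, and $(1-a)d\ge\psi(d)+ad$. So $D_{\Phi'}\ge\psi(d)+(ta-2\rho)d$, and $\Phi'$ is strictly sharp.

\emph{Step 2, for the error bound.} Put $\rho':=1800\rho$ and $\Psi_1:=(1-\rho')\Psi+\rho'H$. Then
\[
1-\Psi_1\ge(1-\rho')\psi(d)+\rho d .
\]
To recover the factor $1-\rho'$, we add a new block with weight $t$, density $1$ and variable $x_+$, and we multiply the old weights by $1-t$. With $r:=1+\mu(1/\theta-1)$, define
\[
\Phi':=(1-rt)\Psi_1(x,y)+rt\,x_+.
\]
Take a feasible point of $\Phi'$ with distance $d$, and put $a:=tx_+\in[0,t]$. Scaling $(x,y)$ by the factor $(1-t)/(1-a)\le1$ gives a feasible point $(\tilde x,\tilde y)$ of $\Psi_1$, with distance $d/(1-a)$. By Lemma \ref{lem:facts},
\[
\Phi'\le\pi\,\Psi_1(\tilde x,\tilde y)+ra,\qquad\text{where }\ \pi:=\frac{(1-rt)(1-a)}{1-t}\in\Big[\frac12,1\Big].
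\]
Scaling preserves the diagonal, so $\sym(\Phi')\le\sym(\Psi_1)+rt$. Moreover,
\[
1-ra-\pi=\frac{(r-1)(t-a)}{1-t}\ge\Big(\frac1\theta-1\Big)(t-a)\,\psi(d),
\]
because $\psi(d)\le\mu$, and
\[
\pi\,\psi\Big(\frac{d}{1-a}\Big)\ge\Big(1-(r-1)t+\Big(\frac1\theta-1\Big)a-O(t^2)\Big)\psi(d).
\]
Adding the two contributions gives
\[
1-\Phi'\ge(1-\rho')\Big(1+(1-\mu)\Big(\frac1\theta-1\Big)t-O(t^2)\Big)\psi(d)+\frac{\rho d}{2}\ge\psi(d)+\frac{\rho d}{2}.
\]
So $\Phi'$ is strictly sharp. In both cases $\sym(\Phi')\le\sym(\Phi)+O(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $\alpha$ be the infimum of $\sym(\Phi)$ over all $0$-sharp templates. The template $s$ on a single block of density $1$ shows that $\alpha\le1$. If $\Phi'$ is strictly sharp with constant $b$, then Lemma \ref{lem:hard} with $\xi\le b$ produces a subclass of $\cC$. Together with Lemma \ref{lem:repair}, this gives $\thr(\cC)\le\alpha$.

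Conversely, $\psi$ is $(1/\theta)$-Lipschitz. So a template that is an $(\eps/2)$-replica of some $I\in\cC$ is $(2\eps/\theta)$-sharp. By Lemma \ref{lem:repair}, $\sym_\eps(I)\ge\alpha-o(1)$ as $\eps\to0$, uniformly over $I\in\cC$. By \eqref{eq:guarantee}, the ratio of $\cA_\eps$ on $\cC$ is at least $\alpha-o(1)$. It is at most $\thr(\cC)$ by definition. This proves the theorem, and also that
\begin{equation}\label{eq:variational}
\thr(\cC)=\inf\{\sym(\Phi):\ \Phi\text{ is a $0$-sharp template}\}.\qedhere
\end{equation}
\end{proof}

\subsection{Linear Sharpness}
By \eqref{eq:guarantee} and Lemma \ref{lem:hard}, both algorithms and lower bounds can now be obtained by calculus on templates. We use this to prove Theorem \ref{thm:linear}. Here $\psi(d)=(1-\tau)d$.

\begin{proof}[Proof of Theorem \ref{thm:linear}]
\emph{Parts 1 and 2.} On $\cM(c,1)$, and hence on $\cE(c,1)$, every greedy step gains at least $(1-\tau)\OPT/k$. This gives the ratio $1-\tau$ of \citet{tsp}.

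For the upper bound in part 1, we add a linear term to the classical hard function, as \citet{svw} do for curvature. Take one block of density $0$ and
\[
\Phi=(1-\tau)(x+y)+\tau\big(1-(1-x)e^{-y}\big).
\]
At feasible points, $\Phi\le1-\tau d/e$ and $D_\Phi\ge(1-\tau+\tau/e)d$. So Lemma \ref{lem:hard} gives $\thr(\cM(c,1))\le\sym(\Phi)=1-\tau/e$.

For the upper bound in part 2, take a coverage function with $j:=\lfloor\tau k/2\rfloor$ and $k$ large. Each of the $k$ sets in $S^*$ covers a point that no other set covers, and $2j$ of them cover one extra point each. The $2j$ extra points are also covered, in disjoint pairs, by $j$ further sets. Then $\OPT=k+2j$ and
\[
\OPT-f(S)\ge|S^*\setminus S|\ge(1-\tau)\,d\cdot\OPT .
\]
Greedy may break ties by starting with the $j$ further sets, and it then ends with value $k+j$. Its ratio is $1-\Omega(\tau)$.

\emph{Part 3, hardness.} Choose a rational $W\in[\tau/3,\tau/2)$ and put $\kappa:=W^2$. Block 1 has weight $1-\kappa$ and density $1$. Block 2 has weight $\kappa$ and density $1/2$. With $a:=1-x_2$ and $b:=1-y_2$, let
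\[
\Phi:=(1-W)x_1+W(1-C),\qquad C:=ab+\tfrac12\max\{a-b,0\}^2.
\]
Since $\partial_aC=\max\{a,b\}$ and $\partial_bC=\min\{a,b\}$, this is a normalized template. It satisfies
\[
1-\Phi\ge(1-W)d-(\kappa a-WC).
\]
A feasible point has $d\ge\kappa a$ and $d\ge\kappa(1-b)$. If $b\ge1/2$, then $WC\ge Wa/2\ge\kappa a$. If $b\le1/2$, then $d\ge\kappa/2$, and $C\ge a^2/2$ gives $\kappa a-WC\le\kappa^2/(2W)\le Wd$. In both cases $1-\Phi\ge(1-2W)d$.

As $2W<\tau$, Lemma \ref{lem:hard} with small $\xi$ produces a subclass of $\cE(c,1)$. Feasible diagonal points have $a=b$, and hence $d\ge\kappa/2$. Therefore
\[
\thr(\cE(c,1))\le1-(1-2W)W^2/2=1-\Omega(\tau^2).
\]

\emph{Part 3, the algorithm.} Let the template $\Phi$ be an $(\eps/2)$-replica of an instance in $\cE(c,1)$, and put $L:=1-\sym(\Phi)$. By \eqref{eq:guarantee} it suffices to show that $L=O(\tau^2)$. We may assume $L\ge\tau^2$.

At feasible points, $\Phi\le\tau+\eps+(1-\tau)(1-d)$. By Lemma \ref{lem:facts}, the same bound holds on all of $\Omega$ if $\tau+\eps$ is multiplied by $\max\{1,s\}$. Write $Y:=\sum_i\kappa_iy_i$ for the mass of decoys, so that $\max\{1,s\}\le1+Y$. We obtain
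\begin{equation}\label{eq:EB}
\Phi\le1+\eps-(1-\tau)d+(\tau+\eps)Y\qquad\text{on }\Omega.
\end{equation}

Let $G$ be as in Lemma \ref{lem:facts}. Let $\sigma^0$ maximize $G$ subject to $s\le L/2$, and let $(x^0,y^0)$ be the corresponding diagonal point. Put
\[
\Lambda:=\max\{\partial_iG(\sigma^0)/\kappa_i:\ x_i^0<1\}.
\]
If $\Lambda>0$, then the size constraint is tight, and $\partial_jG(\sigma^0)\ge\Lambda\kappa_j$ whenever $\sigma_j^0>0$. Concavity along rays then gives
\begin{equation}\label{eq:Lambda}
\Lambda L/2\le G(\sigma^0)\le\tau+\eps+L/2.
\end{equation}

We now show that $\Lambda$ is large. Let $\sigma$ maximize $G-s/2$ subject to $\sigma\ge\sigma^0$. A maximizer exists by \eqref{eq:EB}. Let $(x,y)$, $d$ and $Y$ refer to this diagonal point. Optimality and Lemma \ref{lem:facts} give $\partial_{x_i}\Phi\le\kappa_i/2$ when $x_i<1$, and $\partial_{y_i}\Phi\ge\kappa_i/2$ when $y_i>y_i^0$.

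The first of these conditions gives $1-\Phi(x,y)\le D_\Phi(x,y)\le d/2$. Combining this with \eqref{eq:EB}, and also scaling the point down to a feasible one, we get
\[
(1/2-\tau)d\le\eps+(\tau+\eps)Y\qquad\text{and}\qquad1-L\ge\frac{1-d/2}{1+Y}\ge1-\frac d2-Y.
\]
Since $\eps\le\tau^4$ and $L\ge\tau^2$, it follows that $Y\ge(1-o(1))L$ and $d\le(2+o(1))\tau Y$.

The second condition shows that lowering $y$ to $y^0$ costs at least $(Y-L/2)/2$. With \eqref{eq:EB}, this gives
\[
\Phi(x,y^0)\le1+\eps+(\tau+\eps)Y-(Y-L/2)/2\le1-(1/4-o(1))Y.
\]
On the other hand, $x\ge x^0$ implies $1-\Phi(x,y^0)\le D_\Phi(x,y^0)\le\Lambda d$. Therefore $\Lambda\ge(1-o(1))/(8\tau)$, and \eqref{eq:Lambda} yields $L\le(16+o(1))\tau^2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.50790(2027)]{dr} The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. Preprint, arXiv:2612.50790, 2027.
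\bibitem[Balkanski et~al.(2021)]{bqs} E.~Balkanski, S.~Qian, and Y.~Singer. Instance specific approximations for submodular maximization. In \emph{ICML}, 2021.
\bibitem[Calinescu et~al.(2011)]{ccpv} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem[Chatziafratis et~al.(2017)]{crv} V.~Chatziafratis, T.~Roughgarden, and J.~Vondr\'ak. Stability and recovery for independence systems. In \emph{ESA}, 2017.
\bibitem[Conforti and Cornu\'ejols(1984)]{cc} M.~Conforti and G.~Cornu\'ejols. Submodular set functions, matroids and the greedy algorithm. \emph{Discrete Appl. Math.}, 7, 1984.
\bibitem[Filmus et~al.(2024)]{fss} Y.~Filmus, R.~Schwartz, and A.~V. Smal. Separating coverage and submodular: Maximization subject to a cardinality constraint. arXiv:2411.05553, 2024.
\bibitem[Frieze and Kannan(1999)]{fk} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.
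\bibitem[H\'ebert-Johnson et~al.(2018)]{hkrr} \'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.
\bibitem[Kempe et~al.(2003)]{kkt} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.
\bibitem[Krause et~al.(2008)]{ksg} A.~Krause, A.~Singh, and C.~Guestrin. Near-optimal sensor placements in Gaussian processes. \emph{JMLR}, 9, 2008.
\bibitem[Nemhauser and Wolsey(1978)]{nw} G.~L. Nemhauser and L.~A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.}, 3, 1978.
\bibitem[Nemhauser et~al.(1978)]{nwf} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.}, 14, 1978.
\bibitem[Raghavendra(2008)]{rag} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? In \emph{STOC}, 2008.
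\bibitem[Rubinstein and Zhao(2021)]{rz} A.~Rubinstein and J.~Zhao. Budget-smoothed analysis for submodular maximization. arXiv:2102.05782, 2021.
\bibitem[Sviridenko et~al.(2015)]{svw} M.~Sviridenko, J.~Vondr\'ak, and J.~Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. In \emph{SODA}, 2015.
\bibitem[Torrico et~al.(2020)]{tsp} A.~Torrico, M.~Singh, and S.~Pokutta. On the unreasonable effectiveness of the greedy algorithm: Greedy adapts to sharpness. arXiv:2002.04063, 2020.
\bibitem[Trevisan et~al.(2009)]{ttv} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.
\bibitem[Vondr\'ak(2013)]{von} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.}, 42, 2013.
\end{thebibliography}

\end{document}
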